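\documentclass[a4paper, oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}_2}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\Ndof}{N_{\mathrm{dof}}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\let\epsilon\varepsilon

\title[Tensor approximation of curved boundary layers]{Low rank tensor approximation of curved boundary layers: the optimal rate over all stable bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

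\begin{document}
\begin{abstract}
We determine how many parameters a tree tensor network needs to resolve the
boundary layer of a singularly perturbed reaction diffusion problem in a smooth
domain of $\R^d$, $d\ge2$, when the basis can be chosen freely but cannot be
fitted to the domain. For layers of width $\delta$, the answer is
$\delta^{-\alpha+o(1)}$ with $\alpha=2d(d-1)/(3d-1)$. The upper bound holds for
every smooth domain. It is attained by a tensor train whose entries are
coefficients in a frame of shearlet type, indexed along a dyadic tree in phase
space. The lower bound holds for most quadratic shears of any given smooth
domain, and for every linear parametrization and every tree chosen independently
of the shear, provided that the stability constant and the number of binary
indices are $\delta^{-o(1)}$. If the number of indices is unrestricted, an
algebraic lower bound persists. The robust exponential convergence of quantized
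tensor trains, known in one dimension, therefore does not extend to curved layers
in any stable tree format that is independent of the domain.
\end{abstract}
\maketitle

{\small\tableofcontents}

\section{Introduction}
When the diffusion coefficient $\delta^2$ of a reaction diffusion equation is
small, the solution develops a layer of width $\delta$ along the boundary. For
analytic data in one and two dimensions, $hp$ finite elements approximate it with
exponential accuracy, uniformly in $\delta$, on meshes that follow the boundary
\cite{Melenk}. The quantized tensor train (QTT) format \cite{Oseledets,Khoromskij}
promises the same efficiency without such meshes. One fixes a very large basis,
indexes it by binary strings, and leaves it to low rank compression to find the
layer. Marcati, Rakhuba and Ulander \cite{MRU} proved that this works in one
dimension: accuracy $\epsilon$ in the energy norm is reached with
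$O(|\log\epsilon|^3)$ parameters for all $\delta$, and no knowledge of the layer
is used. They left the problem in higher dimensions open.

In higher dimensions the layer has a shape, and tensor ranks depend strongly on
how that shape is encoded. One may reorder the binary digits, replace the train by
a tree, change the grid, pass to Fourier or wavelet coefficients, or use a
redundant frame. A negative result for one such choice says little about the
others. In this paper we treat all of them at once.

\subsection{Contributions of this paper}
We call \emph{format} any linear map from tensors of size $2\times\dots\times2$
to functions, together with a tree on the indices. We count the entries of the
cores, which are stored as dense arrays. The exponent that governs the problem is
\begin{equation}\label{eq:alpha}
  \alpha=\frac{2d(d-1)}{3d-1},
\end{equation}
so that $\alpha=4/5$ in two dimensions and $\alpha=3/2$ in three.

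The first contribution, Theorem \ref{thm:upper}, is a tensor train format that
depends neither on the domain nor on the data. For every smooth domain, it
approximates the layer to any fixed algebraic accuracy $\delta^K$ with
$\delta^{-\alpha-o(1)}$ parameters. This is fewer than the $\delta^{1-d}$ cells of
an isotropic mesh refined towards the boundary.

The second and main contribution, Theorem \ref{thm:lower}, is the matching lower
bound. Take any smooth domain and shear it by a small quadratic polynomial. Take
any format that does not depend on the polynomial and has $\delta^{-o(1)}$ indices.
Then, for most polynomials, every stable approximation with small relative error
has at least $\delta^{-\alpha+o(1)}$ parameters. The coefficients and the ranks may
depend on the solution in an arbitrary way. Stability means that the size of the
coefficient tensor, multiplied by the norm of the linear map, exceeds the size of
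the solution by a factor $\delta^{-o(1)}$ at most.

The family of domains has only $d(d+1)/2$ parameters, and it can consist of convex
algebraic domains close to a ball. Its metric entropy is logarithmic in
$1/\delta$, so the lower bound cannot be obtained by counting. We derive it from an
$L^4$ estimate for the coefficient tensor as a function of the shear.

\subsection{Tensor compression and the choice of the basis}
Polylogarithmic QTT rank bounds are known for corner singularities in polygons
\cite{KS}, for point singularities in three dimensions \cite{MRS}, and for
multiscale diffusion \cite{KORS}. Stable preconditioning in the format was
developed in \cite{BK}. For curved features, a power law growth of QTT ranks was
observed numerically in \cite{Rohshap}, for Green's functions at low temperature.
The influence of the tree is studied in \cite{Tindall}, and that of coordinates
adapted to level sets in \cite{TranTruong}. We are not aware of an earlier lower
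bound for these problems that holds in every basis. The classical basis independent
bounds for functions with edges \cite{Donoho} rest on the entropy of an infinite
dimensional class of curves.

We borrow several ideas. The frame in Section \ref{sec:upper} is a variant of the
parabolic wave packets of \cite{Smith,CD,GL}, and its indexing is a dyadic
decomposition of the Heisenberg group in the spirit of \cite{Strichartz}.
Proposition \ref{prop:envelope} is a matrix valued version, for quadratic
polynomials in several variables, of the wave envelope estimate of Guth, Wang and
Zhang \cite{GWZ}. Its proof follows their scheme and uses the argument of Fefferman
and C\'ordoba \cite{Cordoba}. Operator valued estimates of this kind have been
studied in noncommutative harmonic analysis, see \cite{Lai} and the related work of
Hong, Lai and Wang on quantum Euclidean spaces. We give a complete proof of the
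version we need. Finally, it is known in quantum information theory that a family
of vectors can be entangled for every splitting of the space, and that fourth
moments can detect this \cite{WPZ,Cai}.

\subsection{Structure of the paper}
Section \ref{sec:statement} defines the problem and the class of formats. In
Section \ref{sec:upper} we construct the phase space format and bound its ranks.
Section \ref{sec:lower} contains the lower bound, except for the proof of the wave
envelope estimate, which is given in Appendix \ref{sec:appendix}. Open questions
are collected in Section \ref{sec:conclusion}.

\section{Statement of the problem and notation}\label{sec:statement}
\subsection{Statement of the problem}
Let $d\ge2$, let $\Omega\subset\R^d$ be a bounded domain with $C^\infty$ boundary
$\Gamma$, and let $c,g\in C^\infty(\R^d)$ be positive. For $0<\delta<1$ we consider
\begin{equation}\label{eq:pde}
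  -\delta^2\Delta u+cu=0\ \text{ in }\Omega,\qquad u=g\ \text{ on }\Gamma .
\end{equation}
We omit a source term, so that the solution consists of the layer alone. The energy
norm is $\|v\|_\delta=(\delta^2\|\nabla v\|_{L^2(\Omega)}^2+\|v\|_{L^2(\Omega)}^2)^{1/2}$.

Points of $\R^d$ are written $(x,y)\in\R^{d-1}\times\R$. Let $\PP$ be the space of
real polynomials of degree at most two in $x$, identified with $\R^{d(d+1)/2}$
through their coefficients. We fix a ball $\Theta\subset\PP$ centered at the origin,
of arbitrary positive radius, and set
\[
  \Omega_\theta=\{(x,y+\theta(x)):(x,y)\in\Omega\},\qquad\theta\in\Theta .
\]
The solution of \eqref{eq:pde} in $\Omega_\theta$ is denoted by $u_\theta$. The
first part of the next lemma is the classical expansion of \cite{VL}.

\begin{lemma}\label{lem:layer}
\emph{(i)} There is $\phi\in C^\infty(\R^d)$, positive in $\Omega$, negative outside
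$\overline\Omega$ and with $\nabla\phi\ne0$ on $\Gamma$, with the following
property. For every $K\in\mathbb N$ there are functions $a_\delta$, supported in a
prescribed neighborhood of $\Gamma$ and bounded in $C^\infty$ uniformly in $\delta$,
such that $\|u-a_\delta e^{-\phi/\delta}\|_{H^1(\Omega)}\le C\delta^K$.

\emph{(ii)} There is $c_1>0$, independent of $\delta$ and of $\theta\in\Theta$, such
that $u_\theta\ge c_1$ at all points of $\Omega_\theta$ within distance $\delta$ of
$\partial\Omega_\theta$.
\end{lemma}
\begin{proof}
Near $\Gamma$, solve $|\nabla\phi|^2=c$ with $\phi=0$ on $\Gamma$ by characteristics,
and extend $\phi$ with the required signs. Then, near $\Gamma$,
\[
 (-\delta^2\Delta+c)(ae^{-\phi/\delta})
 =\bigl(\delta(2\nabla\phi\cdot\nabla a+a\Delta\phi)-\delta^2\Delta a\bigr)e^{-\phi/\delta}.
\]
Set $a_{-1}=0$ and solve $2\nabla\phi\cdot\nabla a_j+a_j\Delta\phi=\Delta a_{j-1}$,
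with $a_0=g$ and $a_j=0$, $j\ge1$, on $\Gamma$. Let $a_\delta$ be
$\sum_{j\le K}\delta^ja_j$ times a cutoff equal to one near $\Gamma$. The difference
$u-a_\delta e^{-\phi/\delta}$ vanishes on $\Gamma$, and its residual is
$O(\delta^{K+2})$ in $L^2$. The energy estimate gives (i).

The domains $\Omega_\theta$ have exterior balls of a common radius $\rho$. If $\ell$
denotes the distance to the center of one of them, then
$(\min_{\partial\Omega_\theta}g)\,e^{-\lambda(\ell-\rho)/\delta}$ is a subsolution for
a sufficiently large constant $\lambda$. The maximum principle gives (ii).
\end{proof}
In particular, $\|u\|_{L^2(\Omega)}$ and $\|u\|_\delta$ are both of order $\sqrt\delta$.

\subsection{Tensor formats}
For $m\ge3$, let $\cH=(\mathbb C^2)^{\otimes m}$ with the Euclidean norm. For
$A\subset\{1,\dots,m\}$ we write $\cH=\cH_A\otimes\cH_{A^c}$. A tensor $\bv\in\cH$ can
thus be viewed as a matrix, its \emph{unfolding} with respect to $A$.

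\begin{definition}
A \emph{format} is a pair $(T,\cT)$. Here $T:\cH\to L^2(\R^d)$ is a linear map, and
$\cT$ is a tree with leaves $1,\dots,m$ whose interior vertices have degree three.
An edge $e$ of $\cT$ splits the leaves into two sets. If $e$ is an interior edge,
$r_e(\bv)$ is the rank of the corresponding unfolding of $\bv$. If $e$ ends at a
leaf, $r_e(\bv)=2$. The \emph{number of parameters} of $\bv$ is
\[
  \Ndof(\bv)=\sum_{t\text{ interior vertex}}\ \prod_{e\ni t}r_e(\bv).
\]
\end{definition}
This is the size of a minimal representation of $\bv$ as a tree tensor network
\cite{Hackbusch}. Tensor trains correspond to trees whose interior vertices form a
path. A vertex of higher degree can be split into vertices of degree three without
increasing the size of the largest core. At each vertex, the rank of an interior
edge is at most the product of the other two. Hence, for $\bv\ne0$,
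\begin{equation}\label{eq:rankcost}
  r_e(\bv)\le2\sqrt{\Ndof(\bv)},\qquad m\le\Ndof(\bv)+2 .
\end{equation}

\begin{definition}\label{def:adm}
Let $\kappa\ge1$ and $\epsilon>0$. A tensor $\bv$ is a
\emph{$(\kappa,\epsilon)$-approximation} of $u_\theta$ if
\[
  \|u_\theta-T\bv\|_{L^2(\Omega_\theta)}\le\epsilon\sqrt\delta
  \qquad\text{and}\qquad \|T\|\,\|\bv\|\le\kappa\sqrt\delta ,
\]
where $\|T\|$ is the operator norm from $\cH$ to $L^2(\R^d)$.
\end{definition}
The second condition expresses stability. Suppose that the functions $T$ assigns to
the unit tensors form a well conditioned basis of their span. Examples are
finite elements on a uniform or mapped grid, wavelets and Fourier modes, in any
order. Then the condition only asks that $T\bv$ is not much larger than $u_\theta$
outside the domain. Some condition of this kind is necessary: otherwise one could
list a fine net of the solutions $u_\theta$ among the columns of $T$, and approximate
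each solution by a tensor of rank one.

\subsection{Notation}
The constant $C$ may change from line to line. It never depends on $\delta$, on the
format, or on the discretization parameters. When a large parameter $N$ is present,
$X\lessapprox Y$ means that $X\le C_\sigma N^\sigma Y$ for every $\sigma>0$. The
Schatten norms of a matrix are written $\|\cdot\|_\nu$, so that $\|\cdot\|_2$ is the
Frobenius norm. For an orthogonal projection $P$ we write $\bar P=1-P$. A dyadic cube
$I$ has volume $|I|$ and lower corner $x_I$.

\section{Low rank approximation in phase space}\label{sec:upper}
On a patch of diameter $\sqrt\delta$, the layer is determined by its tangent plane. We
expand it in functions attached to such planes, and we index the planes by successive
refinements of position, slope and height.

\subsection{A tree of tangent planes}\label{sec:nodes}
A \emph{node of generation} $s\ge0$ is a triple
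$(k,p,q)\in\Z^{d-1}\times\Z^{d-1}\times\Z$. It represents the hyperplane with height
$4^{-s}q$ and slope $2^{-s}p$ at the point $x=2^{-s}k$. The children of a node
$(k',p',q')$ are the nodes of the next generation given by
\begin{equation}\label{eq:children}
  k=2k'+e,\qquad p=2p'+e',\qquad q=4q'+p\cdot e+e'',
\end{equation}
with $e,e'\in\{0,1\}^{d-1}$ and $e''\in\{0,1,2,3\}$. Every node of generation $s\ge1$
has exactly one parent, and is determined by that parent and $2d$ binary digits. The
\emph{deviation} of a node of generation $s$ from a function $\gamma$ is
\[
  |p-2^s\nabla\gamma(2^{-s}k)|_1+|q-4^s\gamma(2^{-s}k)| .
\]

\begin{lemma}\label{lem:ancestors}
Let $\gamma\in C^2(\R^{d-1})$ have bounded second derivatives. If a node has deviation
$D$ from $\gamma$, then all its ancestors have deviation at most $D+C$, where $C$
depends only on $d$ and $\|D^2\gamma\|_\infty$.
\end{lemma}
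\begin{proof}
Write $p_*=2^s\nabla\gamma(2^{-s}k)$ and $q_*=4^s\gamma(2^{-s}k)$. By Taylor's formula,
the corresponding values for the parent are $p_*/2+O(1)$ and
$(q_*-p_*\cdot e)/4+O(1)$. By \eqref{eq:children}, the parent has deviation at most
$\frac34|p-p_*|_1+\frac14|q-q_*|+C\le\frac34D+C$. The claim follows by induction.
\end{proof}

\subsection{The frame and the format}
Choose real functions $\chi\in C_c^\infty((-1,1)^{d-1})$ and
$\varrho\in C_c^\infty(\{1/8<|\xi|<1\})$, with $\varrho$ even, such that
$\sum_k\chi(X-k)^2=1$ and $\sum_{s\in\Z}\varrho(4^{-s}\xi)^2=1$ for $\xi\neq0$. Define
\begin{gather*}
  \varpi(t)=(2\pi)^{-(d+1)/2}\int_\R|\xi|^{(d-1)/2}\varrho(\xi)e^{i\xi t}\,d\xi,\\
  \varphi_{s,k,p,q}(x,y)=2^{(d+1)s/2}\,\chi(2^sx-k)\,\varpi\bigl(4^sy-p\cdot(2^sx-k)-q\bigr).
\end{gather*}

\begin{lemma}\label{lem:frame}
For $F\in L^2(\R^d)$ and every $s$,
$\sum_{k,p,q}\langle F,\varphi_{s,k,p,q}\rangle\varphi_{s,k,p,q}=\varrho(4^{-s}D_y)^2F$.
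In particular, these functions, with $s\in\Z$, form a Parseval frame.
\end{lemma}
\begin{proof}
By rescaling we may take $s=0$. Let $\hat F(x,\xi)$ be the unitary Fourier transform
in $y$, and substitute $\zeta=\xi(x-k)$. Then
\begin{equation}\label{eq:coef}
  \langle F,\varphi_{0,k,p,q}\rangle=(2\pi)^{-d/2}\iint
  \hat F(x,\xi)\chi(x-k)\varrho(\xi)|\xi|^{(1-d)/2}e^{i(p\cdot\zeta+q\xi)}\,d\zeta\,d\xi .
\end{equation}
These are the Fourier coefficients of a function supported in $(-1,1)^d$. Their squared
moduli, summed over $p$ and $q$, give $\iint|\hat F|^2\chi(x-k)^2\varrho^2\,dx\,d\xi$.
Summing over $k$ and polarizing gives the result.
\end{proof}

For $L\in\mathbb N$ we define a format $(T_L,\cT_L)$ with $m\le CL$ indices. Its binary
strings consist of the following blocks, in this order:
\begin{enumerate}
\item the choice of one of the $d$ coordinates, which plays the role of $y$;
\item a generation $s\in\{0,\dots,L\}$;
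\item a node of generation $0$ with entries in $[-2^L,2^L)$;
\item $L$ groups of $2d$ digits.
\end{enumerate}
The first $s$ groups determine a node $(k,p,q)$ of generation $s$ through
\eqref{eq:children}. If the remaining groups vanish, $T_L$ maps the unit tensor of the
string to $\varphi_{s,k,p,q}$. All other unit tensors are mapped to zero. The tree $\cT_L$
is the train with the above order. By Lemma \ref{lem:frame}, $\|T_L\|\le\sqrt d$.

\subsection{Rank bounds and error estimate}
\begin{theorem}\label{thm:upper}
Let $\Omega,c,g$ be as in Section \ref{sec:statement} and let $\eta,K>0$. There exist
$C,\delta_0>0$ such that, for all $\delta<\delta_0$ and all $L$ with $2^{-L}\le\delta$,
there is a real tensor $\bv$ with
\[
  \|u-T_L\bv\|_{H^1(\Omega)}\le C\delta^K,\qquad \|\bv\|\le C\sqrt\delta,\qquad
  \Ndof(\bv)\le CL\,\delta^{-\alpha-\eta}.
\]
\end{theorem}
\begin{proof}
Fix a small $\sigma\in(0,1/2)$, then a large integer $K'$, and let
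$\Lambda=\delta^{-\sigma}$. Choose $E\in C^\infty(\R)$ with $E(t)=e^{-t}$ for $t\ge0$,
$E(t)=0$ for $t\le-2$, and $\int t^jE(t)\,dt=0$ for $j<K'$. The moment conditions can be
met by a correction supported in $(-2,-1)$. By Lemma \ref{lem:layer}, it suffices to
approximate $a_\delta E(\phi/\delta)$ in $H^1(\R^d)$. A partition of unity writes this
function as a fixed number of terms $F=aE(\phi/\delta)$. Each is supported in a small cube
in which, after a permutation of coordinates, $\partial_y\phi\ne0$ and $\Gamma$ is a graph
$y=\gamma(x)$. We extend $\gamma$ to a function in $C_c^\infty(\R^{d-1})$.

\smallskip\noindent\textbf{Truncation of the expansion.}
We have $F(x,y)=H(x,(y-\gamma(x))/\delta)$, where $H$ is bounded in the Schwartz space
uniformly in $\delta$ and has bounded support in $x$. Thus $\|F\|_{L^2}\le C\sqrt\delta$ and
\[
  \hat F(x,\xi)=\delta\,e^{-i\xi\gamma(x)}\hat H(x,\delta\xi).
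\]
In the integral that defines $\hat H(x,\tau)$, take $t=\phi/\delta$ as the variable. The
integral becomes $\int E(t)h(\delta t)\,dt$ with $\|h\|_{C^{K'}}\le C(1+|\tau|/\delta)^{K'}$.
The vanishing moments give $|\hat H(x,\tau)|\le C(\delta+|\tau|)^{K'}$. Moreover, $\hat H$
decays rapidly for large $\tau$. By Lemma \ref{lem:frame}, the generations with
$4^s\delta\notin[\Lambda^{-1},\Lambda]$ therefore contribute $O(\Lambda^{-K'})$ in $L^2$.

For the other generations, use the rescaled form of \eqref{eq:coef}, with $X=2^sx$. On the
support of $\chi(X-k)$,
\[
  4^s\gamma(2^{-s}X)=q_*+p_*\cdot(X-k)+R(X),
\]
where $p_*,q_*$ are as in the proof of Lemma \ref{lem:ancestors} and $R$ is bounded with all
its derivatives. The coefficient of $\varphi_{s,k,p,q}$ is thus the Fourier transform, at
$(p-p_*,q-q_*)$, of a function with bounded support and $C^M$ norm at most $C_M\Lambda$, for
every $M$. Hence it is at most $C_M\Lambda(1+D)^{-M}$, where $D$ is the deviation of the node
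from $\gamma$. It vanishes unless $|k|\le C2^s$.

We keep the nodes with $D\le\Lambda$ and $|k|\le C2^s$. The total $L^2$ error is
$O(\Lambda^{-K'})$. Both $F$ and the retained sum have $H^2$ norm $O(\delta^{-C_d})$, with an
exponent depending only on $d$. By interpolation, the $H^1$ error is $O(\delta^K)$ if $K'$ is
large enough. The retained coefficients have Euclidean norm at most
$\|F\|_{L^2}\le C\sqrt\delta$.

\smallskip\noindent\textbf{Ranks.}
Consider the coefficients of one term $F$ in one generation $s$; note that $0\le s\le L$. By
Lemma \ref{lem:ancestors}, the retained nodes have at most $C\Lambda^d2^{(d-1)j}$ ancestors of
generation $j$. Those of generation $0$ have entries $O(\Lambda)$, so they are available in the
format when $\delta$ is small.

Cut the string after the $j$th group of digits, $0\le j\le s$. The unfolding has at most
$C\Lambda^d2^{(d-1)j}$ nonzero rows and at most $2^{2d(s-j)}$ nonzero columns. The two powers
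of $2$ agree at $j=2ds/(3d-1)$. Therefore the rank is at most
\[
  C\Lambda^d\min\bigl(2^{(d-1)j},2^{2d(s-j)}\bigr)\le C\Lambda^d(4^s)^{\alpha/2}
  \le C\Lambda^d(\Lambda/\delta)^{\alpha/2}.
\]
Cuts inside a group change this bound by a constant factor. Cuts before the first group have
rank at most $C\Lambda^d$, and cuts after the $s$th group have rank at most one. We add
$O(|\log\delta|)$ such tensors. If $\sigma$ is small enough, all ranks of the sum are at most
$C\delta^{-(\alpha+\eta)/2}$, and the bound on $\Ndof$ follows.
\end{proof}

\section{Lower bounds in arbitrary formats}\label{sec:lower}
We test a family of low rank tensors, parametrized by $\theta$, against a model layer. The
dependence on $\theta$ is decomposed into wave packets, which are grouped in boxes by the tree
of Section \ref{sec:nodes}. The wave envelope estimate shows that, on each box, a low rank family
is confined to small subspaces on one side or the other of every edge of $\cT$. We combine these
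subspaces along $\cT$, and find that they are too small to contain the layer.

\subsection{Boxes and the wave envelope estimate}\label{sec:boxes}
Let $N=4^s$ with $s\ge1$. Let $\cJ$ be the set of dyadic cubes of side $2^{-s}$ in
$[0,1)^{d-1}$, and let $B$ be the unit cube of $\PP$. We give $Z=\cJ\times B$ the probability
measure $dz=|J|\,d\theta$. To $z=(J,\theta)$ we attach the node
\[
  \bigl(2^sx_J,\ \lfloor2^s\nabla\theta(x_J)\rfloor,\ \lfloor4^s\theta(x_J)\rfloor\bigr)
\]
of generation $s$. For $0\le j\le s$, the points of $Z$ whose nodes have the same ancestor
$(k,p,q)$ of generation $j$ form a \emph{box}. The boxes of generation $j$ form a partition
$\cB_j$ of $Z$, and these partitions are nested. By Lemma \ref{lem:ancestors}, a point
$(J,\theta)$ of the box satisfies
\begin{equation}\label{eq:box}
  J\subset I,\qquad |2^j\nabla\theta(x_I)-p|+|4^j\theta(x_I)-q|\le C,
\end{equation}
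where $I$ is the dyadic cube of side $2^{-j}$ with $x_I=2^{-j}k$. Consequently
\begin{equation}\label{eq:boxcount}
  \#\cB_j\le C2^{2dj},\qquad |b|\le C2^{-2dj}\quad\text{for }b\in\cB_j .
\end{equation}

We decompose functions on $\PP$ into waves $e^{iN\omega(\theta)}$, where $\omega$ is a linear
functional on $\PP$. The moments of $\omega$ about a point $x$ are
\[
  \omega_0=\omega(1),\qquad\omega_1(x)=\omega(\,\cdot-x),\qquad
  \omega_2(x)=\omega\bigl((\,\cdot-x)(\,\cdot-x)^{\top}\bigr).
\]
Fix a smooth, compactly supported function $\mathsf m$ of a scalar, a vector and a symmetric
matrix. We require that it vanishes unless its first argument lies in $[1/4,5]$, and that it
equals one when the first argument lies in $[1/2,9/2]$ and the other two have norm at most $5d$.
Let $\Delta_J$ be the Fourier multiplier on $\PP$ with symbol
$\mathsf m(\omega_0,\sqrt N\omega_1(x_J),N\omega_2(x_J))$. On the support of this symbol,
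$\omega_1(0)/\omega_0$ is within $CN^{-1/2}$ of $x_J$, so the supports have bounded overlap. Hence
\[
  \cS G=\sum_{J\in\cJ}|J|^{1/2}\Delta_JG(J,\cdot)
\]
defines an operator from $L^2(Z;\cH)$ to $L^2(\PP;\cH)$ with $\|\cS\|\le C$. Here $G(J,\cdot)$ is
extended by zero outside $B$.

Let $A\subset\{1,\dots,m\}$ and view $G(z)$ as a matrix with rows indexed by $A$. The restriction of
$G$ to a box $b$ is an element of $\cH_A\otimes(\cH_{A^c}\otimes L^2(b))$. Its singular values are the
square roots of the eigenvalues of $\int_bGG^*\,dz$. We set
\[
  \|G\|_{A,j,\nu}=\Bigl(\sum_{b\in\cB_j}\tr\Bigl[\Bigl(\int_bGG^*\,dz\Bigr)^{\nu/2}\Bigr]\Bigr)^{1/\nu}.
\]
By Schatten duality, the norms with $\nu=4$ and $\nu=4/3$ are dual to each other for the pairing of
$L^2(Z;\cH)$.

\begin{proposition}\label{prop:envelope}
For all $G\in L^2(Z;\cH)$ and all $A$, with constants independent of $m$ and $A$,
\[
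  \Bigl(\int_{\PP}\|\cS G(\theta)\|_4^4\,d\theta\Bigr)^{1/4}
  \lessapprox\max_{0\le j\le s}\ \max_{S\in\{A,A^c\}}2^{(d+1)j/4}\|G\|_{S,j,4},
\]
where $\|\cdot\|_4$ is the Schatten norm of the unfolding with respect to $A$.
\end{proposition}
The proof is given in Appendix \ref{sec:appendix}.

\subsection{Flags of subspaces}
\begin{definition}
A \emph{flag on $A$ with budget $r$} is a family of subspaces $X_b\subset\cH_A$, indexed by
$b\in\cB_j$ and $0\le j\le s$, with $\dim X_b\le r2^{-(d-1)j}$.
\end{definition}
For $z\in Z$, let $P^{\le j}(z)$ be the orthogonal projection onto the sum of the spaces $X_b$ over the
boxes of generation at most $j$ that contain $z$. Put $P^j=P^{\le j}-P^{\le j-1}$, with $P^{\le-1}=0$,
and $P=P^{\le s}=\sum_jP^j$. The projection $P^j$ is constant on the boxes of generation $j$, and its rank
is at most $r2^{-(d-1)j}$. In particular, it vanishes when this number is less than one.

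We identify a flag with $P$, which acts pointwise on $\cH$-valued functions on $Z$. Flags on disjoint sets
commute. We say that $P$ \emph{contains} $O$ if $O^{\le j}\le P^{\le j}$ for all $j$. Adding the subspaces of
several flags gives their \emph{join}, which contains each of them and whose budget is the sum of the budgets.

The first lemma associates flags to a low rank family.

\begin{lemma}\label{lem:dual}
Let $V:\PP\to\cH$ be supported in a set of measure at most $C$. Assume that $\|V(\theta)\|\le1$ and that the
unfolding of $V(\theta)$ with respect to $A$ has rank at most $r$, for all $\theta$. For every $\lambda\ge1$
there are flags $O$ on $A$ and $O'$ on $A^c$, both with budget $\lambda r$, such that
\[
  \|\bar O\,\bar O'\cS^*V\|_{L^1(Z)}\lessapprox\lambda^{-1/4}.
\]
The same bound holds for all flags that contain $O$ and $O'$.
\end{lemma}
\begin{proof}
We have $\|V(\theta)\|_{4/3}\le r^{1/4}$. H\"older's inequality and Proposition \ref{prop:envelope} give
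\[
  |\langle G,\cS^*V\rangle|\lessapprox r^{1/4}\max_{j,S}2^{(d+1)j/4}\|G\|_{S,j,4}\qquad\text{for all }G .
\]
The dual of a maximum of norms is the infimal convolution of the dual norms. Therefore
\[
  \cS^*V=\sum_{j=0}^s\sum_{S\in\{A,A^c\}}Y^{S,j},\qquad
  \|Y^{S,j}\|_{S,j,4/3}\lessapprox r^{1/4}2^{(d+1)j/4}.
\]
For $b\in\cB_j$, let $X_b\subset\cH_S$ be spanned by the leading $\lfloor\lambda r2^{-(d-1)j}\rfloor$ left
singular vectors of $Y^{S,j}|_b$. This defines the two flags.

If the $k$ largest entries of a sequence are removed, the $\ell^2$ norm of the rest is at most $(k+1)^{-1/4}$ times
the $\ell^{4/3}$ norm of the sequence. The operator $\bar O\bar O'$ is a pointwise contraction, and on each box it
annihilates the leading part of $Y^{S,j}$. We apply the Cauchy--Schwarz inequality on each box and H\"older's
inequality to the sum over boxes:
\[
  \|\bar O\bar O'Y^{S,j}\|_{L^1(Z)}
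  \le\bigl(\lambda r2^{-(d-1)j}\bigr)^{-1/4}\Bigl(\sum_{b\in\cB_j}|b|^2\Bigr)^{1/4}\|Y^{S,j}\|_{S,j,4/3}.
\]
By \eqref{eq:boxcount}, the middle factor is at most $C2^{-dj/2}$. The powers of $2^j$ and of $r$ cancel, and we sum
over $j$ and $S$. Enlarging the flags can only decrease $\|\bar O\bar O'\cS^*V\|$ at each point.
\end{proof}

We call $G\in L^2(Z;\cH)$ \emph{diffuse} if
\begin{equation}\label{eq:diffuse}
  \|G(z)\|\le1\ \text{ for all }z,\qquad
  \int_Z|\langle G(z),h\rangle|^2\,dz\le N^{-d}\|h\|^2\ \text{ for all }h\in\cH .
\end{equation}
The second lemma says that products of flags capture little of a diffuse function. This is where the exponent
\eqref{eq:alpha} enters.

\begin{lemma}\label{lem:product}
Let $G$ be diffuse and $\Lambda,M\ge1$. Let $P_1,\dots,P_n$ be flags on $A_1,\dots,A_n$ with budgets $\Lambda r_i$,
where $r_i\le4\sqrt M$ and $\prod_ir_i\le16M$. Assume that either $n=3$ and the sets $A_i$ partition
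$\{1,\dots,m\}$, or $n=2$ and $A_1\cup A_2=\{1,\dots,m\}$. Then
\[
  \|P_1\cdots P_nG\|_{L^2(Z)}\lessapprox\Lambda^3\,(MN^{-\alpha})^{d/(2\alpha)} .
\]
\end{lemma}
\begin{proof}
It suffices to bound $QG$ for $Q=P_1^{j_1}\cdots P_n^{j_n}$. Let $j=\max_ij_i$. The operator $Q$ is constant on the
boxes of generation $j$. It vanishes unless $2^{(d-1)j}\le4\Lambda\sqrt M$.

The squared Frobenius norm of $Q$ on $\cH$ is at most the product of the ranks of its factors. This is clear for
disjoint sets. If $n=2$ and the sets overlap, take partial traces over $A_1\setminus A_2$ and $A_2\setminus A_1$. This
gives positive semidefinite operators $\rho_1,\rho_2$ on $\cH_{A_1\cap A_2}$ with
$\|Q\|_2^2=\tr\rho_1\rho_2\le\tr\rho_1\tr\rho_2$, as claimed. Thus $\|Q\|_2^2\le16\Lambda^3M2^{-(d-1)j}$.

Apply \eqref{eq:diffuse} to the rows of $Q$ on each box, and use \eqref{eq:boxcount}:
\[
  \|QG\|_{L^2(Z)}^2\le C2^{2dj}N^{-d}\Lambda^3M2^{-(d-1)j}
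  \le C\Lambda^6M^{1+\frac{d+1}{2(d-1)}}N^{-d}.
\]
Here we used $(d+1)/(d-1)\le3$. The exponent of $M$ equals $d/\alpha$.
\end{proof}

Flags on nested sets do not commute. The third lemma is a substitute for commutation.

\begin{lemma}\label{lem:absorb}
Let $A_2,A_3$ be disjoint, and let $O$ be a flag on $A_2\cup A_3$ with budget $\lambda r_1$. For $i=2,3$ and $r_i\ge1$
there is a flag $H_i$ on $A_i$ with budget $\lambda r_i$, determined by $O$, $A_i$ and $r_1/r_i$, with the following
property. Let $\Lambda\ge\lambda$ and $0<\tau\le1$, and let $P_i$ be flags on $A_i$ with budgets $\Lambda r_i$ that
contain $H_i$. Then there is a flag $\widetilde O$ on $A_2\cup A_3$ with budget
$\lessapprox\Lambda\tau^{-2}r_1$ such that
\[
  (1-\widetilde O)\bar P_2O,\qquad(1-\widetilde O)\bar P_3O,\qquad(1-\widetilde O)\bar P_2\bar P_3O
\]
have operator norm $\lessapprox\tau$, uniformly on $Z$.
\end{lemma}
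\begin{proof}
On a box of generation $j$, let $\rho_i^j$ be the partial trace of $O^j$ that acts on $\cH_{A_i}$. Its trace is at most
$\lambda r_12^{-(d-1)j}$. We define $H_i$ by taking the eigenvectors of $\rho_i^j$ with eigenvalue larger than
$r_1/r_i$. There are at most $\lambda r_i2^{-(d-1)j}$ of them.

If $j_i>j$, the range of $P_i^{j_i}$ is orthogonal to these eigenvectors. Hence, on $\cH_{A_2\cup A_3}$,
\[
  \|P_i^{j_i}O^j\|_2^2=\tr(P_i^{j_i}\rho_i^j)\le\Lambda r_i2^{-(d-1)j_i}\,\frac{r_1}{r_i}=\Lambda r_12^{-(d-1)j_i}.
\]
In all cases $\|O^j\|_2^2\le\Lambda r_12^{-(d-1)j}$. The operators $\bar P_2O$, $\bar P_3O$ and $\bar P_2\bar P_3O$
are signed sums of $O(s^3)$ terms of the form $O^j$, $P_i^{j_i}O^j$ or $P_2^{j_2}P_3^{j_3}O^j$. Let $j_*$ be the largest
generation that occurs in such a term. The term is constant on the boxes of generation $j_*$. Since $P_2^{j_2}$ and
$P_3^{j_3}$ commute, the two bounds above show that its squared Frobenius norm is at most
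$\Lambda r_12^{-(d-1)j_*}$. It therefore has at most $\Lambda\tau^{-2}r_12^{-(d-1)j_*}$ singular values larger than
$\tau$. We let $\widetilde O$ be generated by the corresponding left singular vectors of all the terms.
\end{proof}

\subsection{Summation over the tree}
\begin{proposition}\label{prop:tree}
Let $0<\eta<\alpha$ and let $G$ be diffuse. Let $V:\PP\to\cH$ be measurable and supported in a set of measure at most
$C$. Assume that $\|V(\theta)\|\le1$ and $\Ndof(V(\theta))\le N^{\alpha-\eta}$ for all $\theta$ with
$V(\theta)\neq0$. Then
\[
  |\langle\cS G,V\rangle|\le C_\eta\,m\,N^{-\eta/30}.
\]
\end{proposition}
\begin{proof}
Set $M=N^{\alpha-\eta}$, $\lambda=N^{\eta/7}$ and $\tau=\lambda^{-1/4}=N^{-\eta/28}$. Since $d/(2\alpha)\ge3/4$, the
bound of Lemma \ref{lem:product} with $\Lambda\lessapprox\lambda^{3/2}$ is
\begin{equation}\label{eq:tau}
  \lessapprox\lambda^{9/2}N^{-3\eta/4}\le\tau .
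\end{equation}

\smallskip\noindent\textbf{Choice of the flags.}
Round each $r_e(V(\theta))$ up to a power of two, and call the result $r_e(\theta)$. By \eqref{eq:rankcost}, these numbers
are at most $4\sqrt M$, so they take $O(s)$ values. The product of the three values at a vertex is at most $8M$. Let
$V_{e,r}$ be the restriction of $V$ to the set where $r_e(\theta)=r$. For an interior vertex $t$, let $V_{t,\br}$ be the
restriction of $V$ to the set where the three values at $t$ equal $\br=(r_1,r_2,r_3)$.

Let $e$ be an interior edge with sides $A$ and $A^c$, and fix $r$. Apply Lemma \ref{lem:dual} to $V_{e,r}$, and to each
$V_{t,\br}$ for which $t$ is an endpoint of $e$ and the entry of $\br$ at $e$ is $r$. There are $O(s^2)$ such functions.
Joining the resulting flags gives flags $O^{A,r}$ and $O^{A^c,r}$, with budgets $\lessapprox\lambda r$, that serve for all
of them.

We enlarge these flags once. Removing an interior vertex $t$ splits the leaves into three branches $A_1,A_2,A_3$. Every side
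of an interior edge is a branch at exactly one vertex. If $A_2$ is not a single leaf, we define $P^{A_2,r}$ as the join of
$O^{A_2,r}$ and of the flags on $A_2$ that Lemma \ref{lem:absorb} associates to $O^{A_1^c,r'}$ and to $O^{A_3^c,r'}$. Here
$r'$ runs over all values, and we use only those of $A_1,A_3$ that are not single leaves. The budget is still
$\lessapprox\lambda r$. If $A_2$ is a single leaf, we take $X_b=\mathbb C^2$ in generation $0$. Then $P^{A_2,2}=1$, and this
flag contains every other flag on $A_2$.

\smallskip\noindent\textbf{A resolution of the identity.}
Fix a value $r_e$ for every edge. At a vertex $t$, write $P_1,P_2,P_3$ for the flags of its branches with these values. At an
interior edge $e$, write $P,P'$ for the flags of its sides. Define
\begin{align*}
  Q_t&=1-\bar P_1-\bar P_2-\bar P_3=P_1P_2P_3-\sum_{i<i'}\bar P_i\bar P_{i'}+\bar P_1\bar P_2\bar P_3,\\
  Q_e&=\bar P+\bar P'-1=\bar P\bar P'-PP' .
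\end{align*}
The tree has $m-2$ interior vertices and $m-3$ interior edges, and $\bar P_i=0$ for a leaf. Hence
$\sum_tQ_t+\sum_eQ_e=1$. The operator $Q_t$ depends only on the three values at $t$, and $Q_e$ only on $r_e$. We split $V$
according to the values at all edges, apply the identity to each part, and regroup:
\begin{equation}\label{eq:split}
  \langle\cS G,V\rangle=\sum_t\sum_{\br}\langle G,Q_t(\br)\cS^*V_{t,\br}\rangle
  +\sum_e\sum_r\langle G,Q_e(r)\cS^*V_{e,r}\rangle .
\end{equation}
There are $O(ms^3)$ terms. It remains to show that each is $\lessapprox\tau$. In each term, let $Y$ denote the function
$\cS^*V_{t,\br}$ or $\cS^*V_{e,r}$, so that $\|Y\|_{L^2(Z)}\le C$.

\smallskip\noindent\textbf{Estimate of the terms.}
Since $\|G(z)\|\le1$, Lemma \ref{lem:dual} gives $|\langle G,\bar P\bar P'Y\rangle|\lessapprox\tau$. Lemma \ref{lem:product}
and \eqref{eq:tau} give the same bound for $\langle G,PP'Y\rangle$ and $\langle G,P_1P_2P_3Y\rangle$.

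Up to relabeling, the remaining terms are $\langle G,W\rangle$ with $W=\bar P_1\bar P_2Y$ or
$W=\bar P_1\bar P_2\bar P_3Y$. We may assume that neither $A_1$ nor $A_2$ is a single leaf. Write $W=U\bar P_1Y$, with
$U=\bar P_2$ or $U=\bar P_2\bar P_3$, and let $O=O^{A_1^c,r_1}$. Then
\[
  W=UO\bar P_1Y+U\bar O\bar P_1Y .
\]
The second summand has $L^1$ norm $\lessapprox\tau$ by Lemma \ref{lem:dual}. To the first we apply Lemma \ref{lem:absorb}.
We obtain a flag $\widetilde O_1$ on $A_1^c$, with budget $\lessapprox\lambda^{3/2}r_1$, such that
$\|(1-\widetilde O_1)W\|_{L^1}\lessapprox\tau$. Exchanging the indices $1$ and $2$ gives a flag $\widetilde O_2$ on $A_2^c$,
with budget $\lessapprox\lambda^{3/2}r_2$ and the same property. Now
\[
  W=\widetilde O_1\widetilde O_2W+\widetilde O_1(1-\widetilde O_2)W+(1-\widetilde O_1)W ,
\]
and therefore
\[
  |\langle G,W\rangle|\lessapprox\|\widetilde O_2\widetilde O_1G\|_{L^2}\|W\|_{L^2}+\tau .
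\]
The sets $A_1^c$ and $A_2^c$ cover all leaves. Lemma \ref{lem:product} and \eqref{eq:tau} thus bound the right hand side by
$\lessapprox\tau$. Inserting these estimates in \eqref{eq:split} completes the proof.
\end{proof}

\subsection{Lower bound on the number of parameters}
We can now prove the main theorem. Its constants do not depend on the format. The format may therefore depend on $\delta$,
$\Omega$, $c$ and $g$; only the shear $\theta$ is unknown to it.

\begin{theorem}\label{thm:lower}
Let $\Omega,c,g,\Theta$ be as in Section \ref{sec:statement}. There exist $\epsilon_0>0$ and $\beta=\beta(d)>0$ such that, for
every $0<\eta<\alpha$, the following holds with a constant $C_\eta$. Let $0<\delta<1$ and $\kappa\ge1$, and let $(T,\cT)$ be any
format with $m$ indices. Then the set of $\theta\in\Theta$ for which $u_\theta$ has a $(\kappa,\epsilon_0)$-approximation $\bv$
with
\[
  \Ndof(\bv)\le\delta^{-\alpha+\eta}
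\]
is contained in a set of Lebesgue measure at most $C_\eta\,\kappa\,m\,\delta^{\beta\eta}$.
\end{theorem}
\begin{proof}
We may assume that $\delta$ is small. We take $\epsilon_0=c_1/2$, with $c_1$ from Lemma \ref{lem:layer}. Then $T\neq0$ unless the
set in question is empty, and we normalize $\|T\|=1$.

\smallskip\noindent\textbf{A model layer.}
Near a point of $\Gamma$ where $y$ is minimal, $\Omega$ lies above the graph of a smooth function $\gamma$ on a cube $I_0$. An affine
change of $x$ preserves $\PP$ and affects only constants, so we take $I_0=[0,1)^{d-1}$. Define
\[
  \psi_\theta(x,y)=\delta^{-1/2}\,\mathbf 1_{I_0}(x)\,\mathbf 1_{(0,\delta)}\bigl(y-\gamma(x)-\theta(x)\bigr),\qquad\theta\in\PP .
\]
For $\theta\in\Theta$, this function has unit norm and is supported in $\overline{\Omega_\theta}$. Lemma \ref{lem:layer} gives
$\langle\psi_\theta,u_\theta\rangle\ge c_1\sqrt\delta$. Hence every $(\kappa,\epsilon_0)$-approximation satisfies
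\[
  \operatorname{Re}\langle T^*\psi_\theta,\bv/\|\bv\|\rangle\ge c_1/(2\kappa).
\]
Let $\Theta^*$ be the set of $\theta\in\Theta$ for which some unit tensor $V$ with $\Ndof(V)\le\delta^{-\alpha+\eta}$ satisfies
$\operatorname{Re}\langle T^*\psi_\theta,V\rangle>c_1/(4\kappa)$. It contains the set in the statement. Since $\psi_\theta$ depends
continuously on $\theta$, the set $\Theta^*$ is relatively open, and we can choose $V=V(\theta)$ measurably, with countably many
values. We set $V=0$ outside $\Theta^*$.

Fix a Schwartz function $w\ge0$ on $\PP$ with $w\ge1$ on $\Theta$ and with Fourier transform supported in a small ball. Then
\begin{equation}\label{eq:corr}
  |\Theta^*|\le C\kappa\Bigl|\int w(\theta)\langle T^*\psi_\theta,V(\theta)\rangle\,d\theta\Bigr| .
\end{equation}

\smallskip\noindent\textbf{Frequency bands.}
The Fourier transform in $y$ satisfies
\begin{equation}\label{eq:psihat}
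  \hat\psi_\theta(x,\xi)=e^{-i\xi\theta(x)}\hat\psi_0(x,\xi),\qquad
  |\hat\psi_0|^2\le C\min\bigl(\delta,\delta^{-1}\xi^{-2}\bigr)\le C/|\xi| .
\end{equation}
Let $\sigma=\eta/(2\alpha)$. Up to a remainder of norm $C\delta^{\sigma/2}$, the function $\psi_\theta$ is the sum of its restrictions
to the bands $N\le\pm\xi<4N$, where $N$ runs over the powers of $4$ in $[\delta^{\sigma-1},\delta^{-\sigma-1}]$. For these $N$ we have
$\delta^{-\alpha+\eta}\le N^{\alpha-\eta/2}$. Complex conjugation of $T$ and $V$ exchanges the two signs. It therefore suffices to treat
the restriction $\psi_\theta^N$ to the band $N\le-\xi<4N$.

For $J\in\cJ$ and $\theta\in\PP$, set
\[
  G(J,\theta)=|J|^{-1/2}\,w(\theta)\,T^*\bigl(\mathbf 1_J(x)\psi^N_\theta\bigr).
\]
By \eqref{eq:psihat}, $G(J,\cdot)$ is $w$ times a superposition of the waves $e^{iN\xi'\theta(x)}$ with $x\in J$ and $1\le\xi'\le4$.
The symbol of $\Delta_J$ equals one on its spectrum. Thus
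\begin{equation}\label{eq:reproduce}
  \sum_J|J|^{1/2}\Delta_JG(J,\cdot)=w(\theta)\,T^*\psi_\theta^N .
\end{equation}

\smallskip\noindent\textbf{The model layer is diffuse.}
By \eqref{eq:psihat}, $\|G(J,\theta)\|\le C|w(\theta)|$. Next, fix the quadratic part of $\theta$ and write its affine part as
$\theta_0+\theta_1\cdot x$. For $F\in L^2(\R^d)$, the product $\langle\mathbf 1_J\psi_\theta^N,F\rangle$ is a Fourier transform in the
variables $(\xi,\xi x)$, evaluated at $(\theta_0,\theta_1)$. Plancherel's theorem gives
\[
  \int_{\R^d}|\langle\mathbf 1_J\psi_\theta^N,F\rangle|^2\,d\theta_0\,d\theta_1
  =(2\pi)^d\int_J\int_{-4N}^{-N}|\hat\psi_0|^2|\hat F|^2|\xi|^{1-d}\,d\xi\,dx\le CN^{-d}\|\mathbf 1_JF\|_{L^2}^2 .
\]
We take $F=Th$, sum over $J$, and integrate over the quadratic part of $\theta$ in a unit cube. This shows that, for every translate $B'$ of
$B$, the restriction of $G$ to $\cJ\times B'$ is a translate of a diffuse function times $C\sup_{B'}|w|$.

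\smallskip\noindent\textbf{Conclusion.}
We tile $\PP$ by translates of $B$. The multipliers $\Delta_J$ commute with translations, so Proposition \ref{prop:tree} applies on each tile,
with $\eta/2$ in place of $\eta$. The numbers $\sup_{B'}|w|$ are summable. By \eqref{eq:reproduce},
\[
  \Bigl|\int w(\theta)\langle T^*\psi_\theta^N,V(\theta)\rangle\,d\theta\Bigr|\le C_\eta mN^{-\eta/60}\le C_\eta m\,\delta^{\eta/120}.
\]
There are $O(|\log\delta|)$ bands. Hence \eqref{eq:corr} gives
\[
  |\Theta^*|\le C_\eta\kappa\bigl(m\,\delta^{\eta/150}+\delta^{\eta/(4\alpha)}\bigr),
\]
which is the assertion with $\beta=\min(1/150,1/(4\alpha))$.
\end{proof}

\begin{corollary}\label{cor:sharp}
For $n\in\mathbb N$, let $\delta=2^{-n}$, and choose a format with $m_n$ indices and a number $\kappa_n\ge1$. Let $\mathcal N_n(\theta)$ be the
least number of parameters of a $(\kappa_n,\epsilon_0)$-approximation of $u_\theta$, with $\mathcal N_n(\theta)=\infty$ if there is none.
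\begin{enumerate}
\item If $\kappa_nm_n=2^{o(n)}$, then, for almost every $\theta\in\Theta$,
\[
  \liminf_{n\to\infty}\frac{\log\mathcal N_n(\theta)}{\log(1/\delta)}\ge\frac{2d(d-1)}{3d-1}.
\]
For the trains $(T_n,\cT_n)$ of Section \ref{sec:upper} and $\kappa_n=n$, the limit exists and equality holds for almost every $\theta$.
\item There is $\beta'=\beta'(d)>0$ with the following property. If $\kappa_n\le\delta^{-\beta'}$ and $m_n$ is arbitrary, then, for almost
every $\theta$, we have $\mathcal N_n(\theta)\ge\delta^{-\beta'}$ for all large $n$.
\end{enumerate}
\end{corollary}
\begin{proof}
In the first case, the measures in Theorem \ref{thm:lower} are summable over $n$ for every $\eta$. The lower bound follows from the
Borel--Cantelli lemma. The upper bound is Theorem \ref{thm:upper} applied to $\Omega_\theta$.

In the second case, let $\beta'=\min(\alpha/2,\beta\alpha/8)$. If $m_n\ge\delta^{-\beta'}+2$, the claim follows from \eqref{eq:rankcost}. For the
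other $n$, Theorem \ref{thm:lower} with $\eta=\alpha/2$ gives exceptional sets of measure $O(\delta^{\beta\alpha/4})$, which is summable.
\end{proof}

The theorem of \cite{MRU} concerns an absolute accuracy $\epsilon$ in the energy norm, uniformly in $\delta$. In the present setting, such an
approximation has $L^2$ error at most $\epsilon_0\sqrt\delta$ when $\delta=(\epsilon/\epsilon_0)^2$. If $\kappa$ and $m$ are polylogarithmic in
$1/\epsilon$, Theorem \ref{thm:lower} then shows that most $\theta$ require at least
\[
  \epsilon^{-2\alpha+o(1)}=\epsilon^{-4d(d-1)/(3d-1)+o(1)}
\]
parameters. In one dimension the corresponding number is $O(|\log\epsilon|^3)$.

\section{Conclusions and future work}\label{sec:conclusion}
For stable formats with $\delta^{-o(1)}$ indices that are independent of the domain, the optimal cost of a curved boundary layer is
$\delta^{-2d(d-1)/(3d-1)}$, up to a factor $\delta^{o(1)}$. A train attains it, so general trees do not improve the exponent. Exponential
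convergence that is uniform in $\delta$ requires giving up one of the hypotheses, for instance by fitting the discretization to the boundary.

Several questions remain. Theorem \ref{thm:upper} is an approximation result, and we have not constructed a solver that works in the phase space
format. The lower bound counts dense cores on a tree, and does not apply to sparse cores or to networks with loops. Finally, we have not determined
the optimal exponent when the number of indices may grow like a power of $1/\delta$.

\appendix
\section{Proof of the wave envelope estimate}\label{sec:appendix}
We prove Proposition \ref{prop:envelope}, following the induction on scales of \cite{GWZ}. All functions are matrix valued, through the unfolding
with respect to $A$. In this appendix $\|h\|$ is the $L^2(\PP)$ norm of $\|h(\theta)\|_2$. The Fourier transform $\hat h(\omega)$ refers to the waves
$e^{iN\omega(\theta)}$, and the measure $d\omega$ is normalized so that Plancherel's identity holds.

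\subsection{Preliminaries}
For a dyadic cube $I\subset[0,1)^{d-1}$ of side $\ell$, define
\begin{align*}
  |\omega|_I&=\max\bigl(\ell^2|\omega_0|,\ \ell|\omega_1(x_I)|,\ |\omega_2(x_I)|\bigr),\\
  |\theta|_I&=\ell^{-2}|\theta(x_I)|+\ell^{-1}|\nabla\theta(x_I)|+|D^2\theta| .
\end{align*}
These norms are dual up to constants, and $|\theta|_I\le C|\theta|_J$ for $J\subset I$. Under a change of center,
\begin{equation}\label{eq:shift}
\begin{aligned}
  \omega_1(x+h)&=\omega_1(x)-\omega_0h,\\
  \omega_2(x+h)&=\omega_2(x)-h\,\omega_1(x)^\top-\omega_1(x)h^\top+\omega_0hh^\top .
\end{aligned}
\end{equation}
Hence $x_I$ can be replaced by any point within distance $C\ell$, at the cost of a constant. For $\mu>0$ we put
\[
  [h]_{I,\mu}^2=\int_{|\omega|_I\le\mu}\|\hat h(\omega)\|_2^2\,d\omega .
\]

\begin{lemma}\label{lem:positive}
Let $h,h'\in L^1(\PP)$ have Hermitian values with $-h'\le h\le h'$ pointwise. For every $K\ge1$,
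$[h]_{I,K\mu}\le C_K[h']_{I,\mu}$.
\end{lemma}
\begin{proof}
Since the trace of a product of two positive semidefinite matrices is nonnegative,
\[
  |\tr h(\theta)h(\theta')|\le\tr h'(\theta)h'(\theta').
\]
Take a Schwartz kernel $\vartheta\ge0$ whose multiplier is supported in $\{|\omega|_I\le\mu\}$, is bounded by one, and has modulus at least $1/2$
on $\{|\omega|_I\le\mu/C\}$. Expanding the square of the norm shows that, for every $\omega'$,
\[
  \|\vartheta*(e^{-iN\omega'(\cdot)}h)\|\le\|\vartheta*h'\|\le[h']_{I,\mu}.
\]
It remains to cover $\{|\omega|_I\le K\mu\}$ by $C_K$ translates of $\{|\omega|_I\le\mu/C\}$.
\end{proof}

Fix $\sigma>0$ and let $R=4^{\lceil\sigma s\rceil}$, so that $N^\sigma\le R\le4N^\sigma$. We split the symbol $\mathsf m$ smoothly into $O(R^2)$
pieces, each supported where $\omega_0$ lies in an interval of length $R^{-2}$. Since powers of $R$ will be harmless, it suffices to treat one piece.
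The corresponding part of $\cS G$ is
\[
  f=\sum_{J\in\cJ}f_J,\qquad f_J=|J|^{1/2}k_J*G(J,\cdot),\qquad\int|k_J|(1+|\theta|_J)^{d+1}\,d\theta\le CR^C .
\]
For a larger dyadic cube $J$, let $f_J$ be the sum of the terms belonging to its subcubes in $\cJ$.

Let $J$ have side $\sqrt\mu$, with $\mu\ge1/N$, and let $\omega$ be in the spectrum of $f_J$. Then $\omega_0\in[1/4,5]$, and the point
$x_\omega=\omega_1(0)/\omega_0$ is within $CN^{-1/2}$ of $J$. Moreover, by \eqref{eq:shift}, for all $x$,
\begin{equation}\label{eq:spectrum}
  \omega_1(x)=\omega_0(x_\omega-x),\qquad\omega_2(x)=\omega_0(x_\omega-x)(x_\omega-x)^\top+O(1/N).
\end{equation}
In particular, $f_Jf_J^*$ and $f_J^*f_J$ have their spectra in $\{|\omega|_J\le C\mu\}$.

For $\mu\in\{1,4^{-1},\dots,4^{-s}\}$ and a dyadic cube $I$ of side at least $\sqrt\mu$, define
\[
  S_{I,\mu}=\sum_Jf_Jf_J^*,\qquad S'_{I,\mu}=\sum_Jf_J^*f_J,
\]
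where the sums run over the dyadic cubes $J\subset I$ of side $\sqrt\mu$. Summing over all such $I$, we set
\[
  W(\mu)=\sum_I\bigl([S_{I,\mu}]_{I,\mu}^2+[S'_{I,\mu}]_{I,\mu}^2\bigr).
\]
The next two lemmas also hold with $S$ and $S'$ exchanged.

\subsection{Passage to a smaller scale}
\begin{lemma}\label{lem:orth}
If $\max(\mu/R,1/N)\le\mu'\le\mu$, then $[S_{I,\mu}]_{I,\mu}^2\le C(\|S_{I,\mu'}\|^2+\|S'_{I,\mu'}\|^2)$.
\end{lemma}
\begin{proof}
Let $\ell$ be the side of $I$. We expand $S_{I,\mu}$ as a sum of products $f_{J_1}f_{J_2}^*$, where $J_1,J_2\subset I$ have side $\sqrt{\mu'}$ and
lie in the same cube of side $\sqrt\mu$. We call two such cubes \emph{close} if their distance is at most $C\sqrt{\mu'}$.

\smallskip\noindent\textbf{Case 1: $\ell^2\ge R\mu$.}
Suppose that $\omega=\omega^1-\omega^2$ satisfies $|\omega|_I\le\mu$, with $\omega^i$ in the spectrum of $f_{J_i}$. By \eqref{eq:spectrum},
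\[
  \tfrac14|x_{\omega^1}-x_{\omega^2}|\le|\omega_1(x_{\omega^2})|\le C\mu/\ell\le C\sqrt{\mu'} .
\]
Thus only close pairs contribute to $[S_{I,\mu}]_{I,\mu}$. Let $h$ be the sum over the close pairs. Since
\[
  \pm(f_{J_1}f_{J_2}^*+f_{J_2}f_{J_1}^*)\le f_{J_1}f_{J_1}^*+f_{J_2}f_{J_2}^*,
\]
we have $\pm h\le CS_{I,\mu'}$. Lemma \ref{lem:positive} gives the claim.

\smallskip\noindent\textbf{Case 2: $\ell^2<R\mu$.}
Now $\ell^2\le R^2\mu'$. Write $f_i=f_{J_i}$. The quantity $\|S_{I,\mu}\|^2$ is a sum of integrals $\int\tr(f_1f_2^*f_3f_4^*)$. Such an integral vanishes
unless $\omega^1-\omega^2+\omega^3-\omega^4=0$ for some $\omega^i$ in the spectra of the $f_i$. Put $x_i=x_{\omega^i}-x_I$, so that $|x_i|\le C\ell$. The
numbers $\omega_0^i$ differ by at most $R^{-2}$. Hence \eqref{eq:spectrum} yields
\begin{align*}
  x_1-x_2+x_3-x_4&=O(R^{-2}\ell),\\
  x_1x_1^\top-x_2x_2^\top+x_3x_3^\top-x_4x_4^\top&=O(R^{-2}\ell^2+1/N)=O(\mu').
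\end{align*}
With $a=x_1-x_2$ and $a'=x_3-x_2$, these relations give $aa'^\top+a'a^\top=O(\mu')$. Thus $|a||a'|\le C\mu'$, and one of $a,a'$ is $O(\sqrt{\mu'})$.

If $a=O(\sqrt{\mu'})$, then $J_1$ is close to $J_2$ and $J_3$ is close to $J_4$. In that case we use
\[
  2|\tr(f_1f_2^*f_3f_4^*)|\le\|f_4^*f_1\|_2^2+\|f_2^*f_3\|_2^2=\tr(f_1f_1^*f_4f_4^*)+\tr(f_2f_2^*f_3f_3^*).
\]
Each of the pairs $(J_1,J_4)$ and $(J_2,J_3)$ determines the other up to $O(1)$ choices. These terms therefore sum to at most $C\|S_{I,\mu'}\|^2$. If
$a'=O(\sqrt{\mu'})$, then $J_2$ is close to $J_3$ and $J_1$ is close to $J_4$. We use instead $\|f_1f_2^*\|_2^2+\|f_3f_4^*\|_2^2$, and obtain
$C\|S'_{I,\mu'}\|^2$.
\end{proof}

\begin{lemma}\label{lem:kakeya}
We have $\|S_{I,\mu}\|^2\le C\sum_{I'}[S_{I',\mu}]_{I',\mu}^2$, where $I'$ runs over the dyadic subcubes of $I$ of side at least $\sqrt\mu$.
\end{lemma}
\begin{proof}
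Fix $\omega$. Let $\mathcal X$ be the set of corners $x_J$ of the cubes $J\subset I$ of side $\sqrt\mu$ with $|\omega|_J\le C_0\mu$, where $C_0$ is so large
that only these cubes contribute to $\hat S_{I,\mu}(\omega)$. We claim that $\mathcal X$ is covered by $O(1)$ disjoint cubes $I'$ as in the statement, each
with $|\omega|_{I'}\le C\mu$. Given the claim,
\[
  \|\hat S_{I,\mu}(\omega)\|_2^2\le C\sum_{I'}\|\hat S_{I',\mu}(\omega)\|_2^2\,\mathbf 1_{\{|\omega|_{I'}\le C\mu\}} .
\]
Integration in $\omega$ and Lemma \ref{lem:positive} then prove the lemma.

To prove the claim, choose $x_0\in\mathcal X$ and let $a=\omega_1(x_0)$. Let $\ell'$ be the largest power of two between $\sqrt\mu$ and the side of $I$ such that
\[
  \ell'^2|\omega_0|\le C_0\mu,\qquad\ell'|a|\le C_0\mu .
\]
It exists, because $\sqrt\mu$ satisfies both conditions. If $\ell'$ is the side of $I$, the single cube $I$ suffices. Otherwise one of the two conditions fails for
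$2\ell'$.

For $x_0+h\in\mathcal X$, the second identity in \eqref{eq:shift} gives $|h|\,|2a-\omega_0h|\le C\mu$. Let $t$ be the distance from $h$ to the set
$\{0,2a/\omega_0\}$, or $t=|h|$ if $\omega_0=0$. The distance to the farther of the two points is at least $\max(t,|a|/|\omega_0|)$. In both cases we obtain
\[
  t\max(|\omega_0|t,|a|)\le C\mu .
\]
By the maximality of $\ell'$, this implies $t\le C\ell'$. So $\mathcal X$ meets $O(1)$ dyadic cubes of side $\ell'$. Furthermore,
\[
  |\omega_1(x_0+h)|=|a-\omega_0h|\le|a|+|\omega_0|t\le C\mu/\ell',\qquad|\omega_2(x_0+h)|\le C_0\mu .
\]
Hence $|\omega|_{I'}\le C\mu$ for each of these cubes $I'$.
\end{proof}

\subsection{Conclusion of the proof}
Every dyadic cube considered here has at most $s$ ancestors. Lemmas \ref{lem:orth} and \ref{lem:kakeya} therefore give $W(\mu)\le Cs\,W(\mu')$ for
$\mu'=\max(\mu/R,1/N)$. For $I=[0,1)^{d-1}$, the function $ff^*=S_{I,1}$ has its spectrum in $\{|\omega|_I\le C\}$. Lemma \ref{lem:positive} and at most
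$1+1/\sigma$ iterations yield
\begin{equation}\label{eq:iterate}
  \int\|f\|_4^4\,d\theta=\|ff^*\|^2\le CW(1)\le(Cs)^{2+1/\sigma}\,W(1/N).
\end{equation}

It remains to bound $W(1/N)$. Let $I$ have side $2^{-j}$. We majorize the indicator of $\{|\omega|_I\le1/N\}$ by a smooth bump. The set $\{|\theta|_I\le1\}$ has
volume comparable to $2^{-(d+1)j}$. Hence, for a positive semidefinite function $h$,
\[
  [h]_{I,1/N}^2\le C2^{(d+1)j}\iint\frac{\tr h(\theta)h(\theta')}{(1+|\theta-\theta'|_I)^{d+1}}\,d\theta\,d\theta' .
\]
For $J\in\cJ$, the Cauchy--Schwarz inequality gives the matrix inequality
\[
  f_Jf_J^*\le\|k_J\|_{L^1}\,|J|\ |k_J|*\bigl(G(J,\cdot)G(J,\cdot)^*\bigr).
\]
For $J\subset I$ we have $|\theta|_I\le C|\theta|_J$. So convolution with $|k_J|$ increases the weight $(1+|\cdot|_I)^{-d-1}$ by a factor $CR^C$ at most. With
$z=(J,\theta)$ and $z'=(J',\theta')$, we obtain
\[
  [S_{I,1/N}]_{I,1/N}^2\le CR^C2^{(d+1)j}\iint_{J,J'\subset I}
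  \frac{\tr\bigl(G(z)G(z)^*G(z')G(z')^*\bigr)}{(1+|\theta-\theta'|_I)^{d+1}}\,dz\,dz' .
\]
Suppose that $z$ and $z'$ lie in the boxes $(k,p,q)$ and $(k,p',q')$ of generation $j$. By \eqref{eq:box},
\[
  |p-p'|+|q-q'|\le C(1+|\theta-\theta'|_I).
\]
The function $(1+|\cdot|)^{-d-1}$ is summable on $\Z^d$. Schur's test thus bounds the double integral by $C\sum_b\|\int_bGG^*dz\|_2^2$, summed over the boxes
of generation $j$ that belong to $I$. The same argument applies to $S'$, with $A^c$ in place of $A$. Summing over $I$ gives
\[
  W(1/N)\le CR^C\sum_{j=0}^s2^{(d+1)j}\bigl(\|G\|_{A,j,4}^4+\|G\|_{A^c,j,4}^4\bigr).
\]
The exponent of $R$ depends only on $d$, and $\sigma>0$ is arbitrary. Together with \eqref{eq:iterate}, this proves Proposition \ref{prop:envelope}. \qed

\end{document}
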